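\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\E}{\textup{E}}
\newcommand{\Reg}{\textup{Regret}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{comment}{Comment}

\title{Adaptivity vs.\ Exploration in Team Formation:\\ How Often Must the Platform Replan?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A labor platform repeatedly pairs $N$ workers, each of whom is good with probability $p$, and a team succeeds only if both of its members are good. It is known that the regret per worker can be kept bounded without ever asking a proven worker to try an unproven one. The policy that does so, Exponential Cliques, rebuilds its schedule about $\sqrt{2\log N}$ times. We ask how much of this replanning is necessary.

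In our model the platform publishes a calendar of future teams, workers leave the calendar once they succeed, and the calendar may be revised $r$ times. For every fixed $p$ and $r$, we show that the optimal regret per worker is asymptotic to
\[
\frac{\rho}{4\ln\frac{1}{1-\rho}}\;\underbrace{\ln\ln\cdots\ln}_{r+1}N,\qquad \rho=\max\{p,1/2\}.
\]
Bounded regret requires $\log^*N-O(1)$ revisions, and $\log^*N+O(1)$ revisions come within any fixed margin of Exponential Cliques. If proven workers are allowed to explore, bounded regret requires no revision at all.
\end{abstract}

\section{Introduction}

A platform that staffs collaborative jobs has reason to make its workers two promises. The first is that a worker who has proved herself will only be teamed with others who have done the same. The second is that assignments will be announced in advance and seldom rearranged. Both promises get in the way of learning. The first takes away the most informative partners, and the second prevents the platform from acting on what it has inferred. This paper determines the cost of keeping both.

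We work in the \emph{Weakest Link} model of Johari, Kamble, Krishnaswamy and Li \cite{jkkl}. Each of $N$ workers is independently a ``1'' with probability $p$ and a ``0'' otherwise. A team of two earns the minimum of its members' types, and only this payoff is observed. Policies that keep the first promise are called \emph{non-learning}. Johari et al.\ give a non-learning policy, Exponential Cliques, whose regret per worker is $\frac34(1-p)+o(1)$. It runs for about $\sqrt{2\log N}$ epochs. Within an epoch it follows a schedule fixed beforehand, and between epochs it inspects the outcomes and draws up a new one. Since the schedules follow a simple doubling pattern, one may wonder whether they could all have been drawn up on the first day.

To make this precise, we let the platform publish a \emph{calendar}, that is, a sequence of matchings. Workers who succeed stay together and cancel their remaining appointments. When the calendar runs out, the platform may use everything it has observed to publish another one; we call this a \emph{revision}. Our contributions are as follows.

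{\em A fixed calendar}. Without revisions, regret is unbounded. Its optimal value is $(c(p)+o(1))\ln N$, where
\begin{equation}\label{eq:c}
c(p)=\begin{cases}\dfrac{1}{8\ln 2}&\text{if }p\le 1/2,\\[8pt]
\dfrac{p}{4\ln(1/(1-p))}&\text{if }p\ge 1/2.\end{cases}
\end{equation}
Thus, to leading order, the proportion of good workers is irrelevant until they become a majority. The doubling pattern of Exponential Cliques is not optimal: for $p\le 1/2$ it loses a factor of $3/2$. Our optimal calendar instead uses a small set of unproven \emph{scouts} to test everyone else. We also show that the logarithm is due to the combination of the two promises. If proven workers may keep their appointments, any round robin has regret at most $1-p+o(1)$.

{\em Revised calendars}. Each revision applies one more logarithm to the regret and leaves the constant $c(p)$ unchanged. Our bounds are uniform in the number of revisions, so they also identify $\log^*N$ as the number needed for bounded regret, up to an additive constant. With a constant number of further revisions, the regret can be brought arbitrarily close to $\frac34(1-p)$.

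{\em Organization of the paper}. Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} defines calendar policies. Section~\ref{sec:fixed} treats a single calendar. Section~\ref{sec:revised} treats revisions and states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes. Proofs appear in the appendix.

\section{Related Work}\label{sec:lit}

The model, the class of non-learning policies, the unknown worker graph and Exponential Cliques are due to Johari et al.\ \cite{jkkl}. They also prove that $\frac34(1-p)$ is optimal among their non-learning policies that finish in expected time $o(N)$. Eichhorn, Banerjee and Kempe \cite{ebk} let an adaptive adversary choose the types, and obtain optimal or nearly optimal regret for all symmetric payoff functions of two binary types. Both papers allow the matching to be recomputed in every period. Eppstein, Goodrich and Hirschberg \cite{egh} study the same pairwise feedback as a testing problem, where the aim is to identify types rather than to earn payoffs along the way.

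Limited adaptivity has been studied for bandit problems with independent arms. There, $\Theta(\log\log T)$ batches are the right number for near-minimax regret over $T$ periods \cite{prcs,ghrz}, and essentially $\log^*n$ rounds are the right number for finding the best of $n$ coins with optimal sample complexity \cite{aaak}. Our revision dates correspond to the adaptive grids of \cite{ghrz}. The plan of our multi-stage policy, which shrinks the candidate pool along a tower of exponentials, is familiar from \cite{aaak}. The difficulty in our setting is of a different kind. Feedback is noiseless, but a worker can only be tested by another unproven worker, who may have left by the date of the appointment.

Running a calendar amounts to greedily matching a random set of vertices along a fixed order of the edges. The closest result we know of in this form is by Holroyd, Pemantle, Peres and Schramm \cite[Theorem 5]{hpps}: when Poisson points in $\mathbb R^d$ are greedily matched in order of distance, the matching distance has infinite $d$th moment. Our lower bound for one calendar is a quantitative counterpart that holds for every order and has a sharp constant. Dyadic matching schemes like our doubling calendar also appear in \cite{hpps}.

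Our lower bounds borrow three known ideas. The first is that annihilating particle systems are thinnings of coalescing ones \cite{arratia,sl,as}. The second is the positivity of the independence polynomial at small negative arguments \cite{shearer,ss}. The third is the folklore fact that adding one vertex changes the unmatched set of a greedy matching in just one vertex. We prove the forms that we need.

\section{The Model}\label{sec:model}

\begin{enumerate}[leftmargin=*]
\item {\bf Workers and Types:} There are $N$ workers, with $N$ even. Their types $\theta_v$ are i.i.d.\ $\textup{Bernoulli}(p)$, where $p\in(0,1)$ is fixed and known. We write $q=1-p$ and $\lambda=p/q$.

\item {\bf Feedback model:} In each period $t=1,2,\dots$, disjoint teams of two are formed. The team $\{v,w\}$ earns $\min\{\theta_v,\theta_w\}$, which the platform observes. A worker is \emph{settled} once she has been in a team that earned $1$. A 1 worker who is not settled is \emph{waiting}. We denote by $U_t$ the set of waiting workers after period $t$, so that $U_0$ is the set of all 1 workers.

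\item {\bf Calendars:} A \emph{calendar} is a sequence of matchings, one per period, which need not be perfect. A scheduled pair works together if neither member is settled. Settled workers stay with the partner with whom they succeeded. Everyone else sits out the period.

\item {\bf Policies:} A \emph{policy with $r$ revisions} runs at most $r+1$ calendars in succession. Each calendar, including its length, may depend on the entire history before it starts and on external randomness. No new teams form after the last calendar ends.

\item {\bf Objective:} A platform that knew the types would earn $\lfloor |U_0|/2\rfloor$ in each period, whereas the policy earns $(|U_0|-|U_t|)/2$ in period $t$. The regret per worker of a policy $\phi$ is therefore
\[
\Reg_N(\phi)=\frac1N\,\E\sum_{t\ge1}\big\lfloor |U_t|/2\big\rfloor .
\]
We write $R_r(N)$ for its infimum over policies with $r$ revisions.
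\end{enumerate}

Apart from the limit on revisions, our one departure from \cite{jkkl} is that workers may sit out. For both payoff and information, this is the same as being teamed with a known 0 worker. Some rule of this kind is needed, because a platform that could freely reassign workers without a partner would in effect be revising its calendar.

We use the notation $L_0(x)=x$ and $L_{j+1}(x)=\ln\max\{L_j(x),1\}$ for iterated logarithms, and $\log^*N=\min\{j:L_j(N)\le1\}$. We also put
\[
\kappa(z)=\frac1z\ln\frac1{1-z},\qquad \rho=\max\{p,1/2\},
\]
so that the constant in \eqref{eq:c} is $c(p)=1/(4\kappa(\rho))$.

\subsection{The state at a revision: A hard-core law}

The \emph{hard-core law} on a graph gives each independent set $I$ a probability proportional to $\lambda^{|I|}$. The next lemma restates the description of the posterior through the unknown worker graph of \cite{jkkl}.

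\begin{lemma}\label{lma:posterior}
Fix a deterministic policy. Given the history of the first $t$ periods, $U_t$ has the hard-core law on a graph of maximum degree at most $t$. Its vertices are the unsettled workers who have not failed with any worker who is now settled, and its edges are the failed teams among them.
\end{lemma}

\section{A Fixed Calendar}\label{sec:fixed}

{\bf Regret under a Calendar.} The \emph{cost} of a set $W$ of workers over a stretch of periods is the sum of $|U_t\cap W|$ over those periods. Regret stops once at most one worker is waiting, and it is at most $1/(2N)$ times the expected total cost until then.

{\bf Learning under a Calendar.} Two waiting workers who are scheduled together both settle. Hence a set in which all pairs have been scheduled contains at most one waiting worker. This suggests the following version of Exponential Cliques without revisions.

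\medskip\noindent{\bf Doubling calendar:} Label $n$ workers $0,\dots,n-1$, and let $m$ be the least power of two with $m\ge n$. In period $t=1,\dots,m-1$, schedule $i$ with the bitwise sum $i\oplus t$ whenever the latter is a label.

\begin{lemma}\label{lma:doubling}
Whatever the types, the doubling calendar on $n\ge1$ workers lasts fewer than $2n$ periods, costs $O(n\ln(2n))$ on these workers, and leaves at most one of them waiting. If $N$ is a power of two, the doubling calendar on all workers has regret $\frac3{16}\log_2N+O(1)$.
\end{lemma}

\subsection{A lower bound for any calendar}

Informally, a calendar would beat the logarithm if it could arrange for a set of workers to contain exactly one waiting worker with probability close to $1$. That set could then test others as reliably as a proven worker. We show that no calendar can manufacture such reliability.

\begin{definition}[Thinning]
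A random set is a \emph{$z$-thinning} if it has the law obtained by drawing some random set and then keeping each of its elements independently with probability $z$.
\end{definition}

\begin{lemma}\label{lma:thin}
Let $1/2\le z<1$. If the waiting set is a $z$-thinning, it is still one after any fixed finite calendar has been run. Moreover, every $z$-thinning $S$ and every fixed set $\Gamma$ satisfy
\[
\Pr(S\cap \Gamma=\emptyset)\ge\exp\big(-\kappa(z)\,\E|S\cap \Gamma|\big).
\]
\end{lemma}

The set $U_0$ is a $z$-thinning for every $z\ge p$. The additional requirement $z\ge1/2$ is the source of the transition in \eqref{eq:c}.

Lemma~\ref{lma:thin} concerns one moment in time, whereas a worker meets her partners at different times. The next lemma bridges this gap at the price of a factor $2$, which turns out to be exact.

\begin{lemma}\label{lma:sink}
Run a fixed calendar of length $T$ from an arbitrary waiting set $U_0$. For a worker $v$, let $K_v$ be the number of periods $t$ in which the scheduled partner of $v$ belongs to $U_{t-1}$. There is a nonnegative integer $J_v$, determined by $U_0\setminus\{v\}$, such that:
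\begin{enumerate}[label=(\alph*)]
\item $J_v\le 2K_v$;
\item if $v\in U_0$ and $J_v=0$, then $v\in U_T$;
\item if $U_0\setminus\{v\}$ is a $z$-thinning with $1/2\le z<1$, then $\Pr(J_v=0)\ge e^{-\kappa(z)\E J_v}$.
\end{enumerate}
\end{lemma}

\begin{proposition}[A lower bound for the first calendar]\label{prop:first}
Run a fixed calendar of length $T$ from the prior, and let $C=\frac1N\sum_{t=0}^{T-1}\E|U_t|$. Then
\[
\E|U_T|\ge pN\,e^{-2\kappa(\rho)C}.
\]
The inequality also holds when $C$ is replaced by $1/(qN)$ times the expected number of $0$--$1$ teams that are formed.
\end{proposition}

Reducing the waiting set to bounded size thus costs about $\ln N/(2\kappa(\rho))$ per worker, which corresponds to a regret of $c(p)\ln N$. The last sentence of the proposition shows that the logarithm does not come merely from workers sitting out: order $N\ln N$ mixed teams must actually work together.

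\subsection{An optimal calendar}

The lower bound suggests what an optimal calendar should do. It should test workers with sets that hold a waiting worker with probability $\rho$. It should also let half of these testers find each other before they are used, so as to gain the factor $2$ in Lemma~\ref{lma:sink}.

Fix $\varepsilon\in(0,1)$. A \emph{cell} is a set of $\ell$ workers who have never been scheduled. After a doubling calendar, a cell holds one waiting worker with probability
\[
\sigma=\tfrac12\big(1-(1-2p)^\ell\big),
\]
and none otherwise. If $p\ge1/2$, take $\ell=1$, so that $\sigma=\rho$. If $p<1/2$, take $\ell$ large enough that $\kappa(\sigma)\ge\kappa(\rho)/(1+\varepsilon)$. For a large \emph{accuracy} $x$, put
\[
k=k(x)=\left\lceil\frac{(1+2\varepsilon)\ln x}{2\ln(1/(1-\sigma))}\right\rceil,\qquad b=\lceil\sqrt k\,\rceil .
\]

\medskip\noindent{\bf Scouting pass:} The inputs are an accuracy $x$, an integer $s\ge1$, a set $W$ of workers, and a disjoint set $F$ of $2sk\ell$ \emph{scouts} who have never been scheduled. Split $W$ into $2sb$ \emph{blocks}, possibly empty, of size at most $m=\max\{1,\lceil|W|/(2sb)\rceil\}$. Split $F$ into $2sk$ cells. Form $s$ \emph{groups}, each consisting of two sets $A,B$ of $b$ blocks and two sets $X,Y$ of $k$ cells. Let $h=\max\{bm,k\ell\}$. All groups go through the following phases in parallel.
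\begin{enumerate}[leftmargin=*]
\item Run the doubling calendar inside every block and every cell.
\item Schedule all pairs in $X\times A$ and in $Y\times B$, using $h$ periods of cyclic shifts.
\item Schedule all pairs in $X\times Y$, using $k\ell$ periods.
\item Schedule all pairs in $X\times B$ and in $Y\times A$, using $h$ periods.
\item Run the doubling calendar on $X\cup Y$.
\end{enumerate}
A group is \emph{cleared} if two of its scouts succeed together in Phase 3 or Phase 5. Let $W'$ be the set of members of $W$ whose group is not cleared.

\medskip
The schedule of a pass does not depend on its outcomes. The gain comes from Phase 3. Typically $X$ and $Y$ hold nearly equal numbers of waiting scouts, so nearly all of these settle and Phase 4 is almost free. In the rare case that $X$ holds too few to test $A$, those in $Y$ find no partners in Phase 3 and remain available. Each worker is therefore protected by $2k$ cells for the price of $k$.

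\begin{proposition}[Performance of a scouting pass]\label{prop:pass}
Let $x$ be large enough in terms of $p$ and $\varepsilon$. Conditional on the past and on all types outside $F$, the following hold, with implicit constants depending only on $p$ and $\varepsilon$.
\begin{enumerate}[label=(\alph*)]
\item The pass lasts $O(|W|/s+k)$ periods.
\item The expected cost of $W\cup F$ during the pass is at most
\[
\sigma k|W|+O\Big(\big(\sqrt k+\ln(2+N/s)\big)|W|+sk^2\Big).
\]
\item After the pass, every waiting member of $W$ lies in $W'$, and $\E|W'|\le|W|\,x^{-1-\varepsilon}$.
\end{enumerate}
\end{proposition}

One pass with $x=N$, followed by a cheap cleanup, gives the case $r=0$ of Proposition~\ref{prop:upper} below.

\subsection{Learning vs.\ non-learning calendars}

Suppose, in this subsection only, that settled workers may explore. Fix any round robin, that is, $N-1$ perfect matchings that cover all pairs. Call a worker \emph{marked} once she has succeeded, or has failed with a partner who was already settled. An appointment is kept if at least one of the two workers is unmarked. In every period, the settled workers who are not keeping an appointment are paired among themselves.

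\begin{proposition}\label{prop:explore}
This policy has regret at most $1-p+o(1)$.
\end{proposition}

\begin{comment}
With unlimited revisions, Exponential Cliques achieves $\frac34(1-p)$ without exploration. With exploration, a round robin achieves $1-p$ without revisions. The platform can give up either resource and retain bounded regret, but it cannot give up both.
\end{comment}

\section{Revised Calendars}\label{sec:revised}

A revision helps in two ways. The platform can drop the workers it has identified as 0. It can also pick out reliable testers, since a large clique of failed teams contains exactly one waiting worker with probability close to $1$. In particular, the posterior need not be a $\rho$-thinning. The next lemma bounds the reliability that can be reached in a given time.

\begin{lemma}\label{lma:hardcore}
Let $\Delta\ge1$. There is $z\in[1/2,1)$ with $\kappa(z)\le2\ln(2+4\lambda\Delta)$ such that the hard-core law on any graph of maximum degree at most $\Delta$ is a $z$-thinning.
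\end{lemma}

A policy with small regret cannot spend long on building reliable testers while many workers are still waiting. As a result, one more calendar can reduce the waiting fraction from $u$ to roughly $e^{-1/u}$, and no further.

\begin{proposition}[A lower bound for any number of revisions]\label{prop:lower}
For every $p$ and $\varepsilon>0$ there is a constant $D$ such that, for all $N$ and $r\ge0$,
\[
R_r(N)\ge(1-\varepsilon)\,c(p)\,L_{r+1}(N)-D.
\]
\end{proposition}

\noindent{\bf Repeated Scouting:} Set aside a small reserve of scouts for each calendar. In the first calendar, run a pass of accuracy $L_r(N)$ on the other workers, and then a second pass on the scouts of the first. At each revision, retain only the workers who have not been cleared, together with the scouts of the latest pass, and run a pass of exponentially higher accuracy on them. At the last revision, run the doubling calendar on them instead. The parameters are given in the appendix.

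\begin{proposition}[Upper bound for Repeated Scouting]\label{prop:upper}
For every $p$ and $\varepsilon>0$ there is a constant $D$ such that, for all $N$ and $r\ge0$,
\[
R_r(N)\le(1+\varepsilon)\,c(p)\,L_{r+1}(N)+D.
\]
\end{proposition}

The very first pass accounts for the leading term, and everything after it adds only $O(1)$ to the regret. If a few more revisions are available, that pass can be replaced by a few epochs of Exponential Cliques. We summarize our findings as follows.

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item For every fixed $r\ge0$, $R_r(N)=(c(p)+o(1))\,L_{r+1}(N)$ as $N\to\infty$.
\item The regret $R_{r(N)}(N)$ is bounded if and only if $r(N)\ge\log^*N-O(1)$.
\item For every $\eta>0$ there is an integer $D$ such that $R_{\log^*N+D}(N)\le\frac34(1-p)+\eta$ for all large $N$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

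A platform that shields its proven workers from exploration has to replan, but only very rarely. We determined the leading term of the optimal regret for every fixed number of revisions, and found that about $\log^*N$ revisions recover the performance of Exponential Cliques.

Two variations are not covered by our lower bounds. One lets a calendar be interrupted at a time that depends on its own outcomes. The other re-pairs, uniformly at random, the workers whose appointments are cancelled. It would be interesting to know whether either changes more than the constant.

\appendix
\section{Proofs of all results}

Implicit constants depend only on $p$ and $\varepsilon$. For a pair $e$ and a set $S$, let $a_e(S)=S\setminus e$ if $e\subseteq S$, and $a_e(S)=S$ otherwise. One period of a calendar acts on the waiting set by applying $a_e$ for each scheduled pair $e$.

\begin{proof}[Proof of Lemma~\ref{lma:posterior}]
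Since the policy is deterministic, a type vector produces a given history exactly when it agrees with all the outcomes recorded in it. This means that settled workers are 1, that workers who have failed with one of them are 0, and that the 1 workers among the rest contain no failed team. The last set is $U_t$, and the prior weight of the event $U_t=I$ is proportional to $\lambda^{|I|}$. Each worker has been in at most $t$ teams.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:doubling}]
The length is $m-1<2n$. After period $2^j-1$, any two labels in the same dyadic interval of length $2^j$ have been scheduled together, so each such interval holds at most one waiting worker. Hence at most $2n/(t+1)+1$ of the workers wait after period $t$, and at most one waits at the end. Summing over $t$ gives the bound on the cost.

Now let $n=N$ be a power of two, and start from the prior. For $d=1,2,4,\dots,N/2$, the periods $d,\dots,2d-1$ schedule all pairs between sibling dyadic intervals of length $d$. At the start of these periods, each interval independently holds a waiting worker with probability $\pi=\frac12(1-(1-2p)^d)$. Her position is uniform, because the calendar is invariant under the maps $i\mapsto i\oplus g$.

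If exactly one of two siblings holds a waiting worker, their cost over these periods is $d$. If both do, the two workers meet at a uniformly distributed time, and the expected cost is $d-1$. The expected cost per worker is thus
\[
\frac{2\pi(1-\pi)d+\pi^2(d-1)}{2d}=\frac38+O\big(|1-2p|^d+1/d\big).
\]
The sum over $d$ is $\frac38\log_2N+O(1)$. The regret differs from half of this by at most $1/2$, since rounding removes at most $1/2$ in each of the $N-1$ periods.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:thin}]
Let $S$ be obtained by thinning $S'$. For the first claim it suffices to show that $a_e(S)$ is a $z$-thinning for a fixed pair $e=\{i,j\}$. Condition on $S'$. If $e\not\subseteq S'$, then $a_e(S)=S$. If $e\subseteq S'$, then $a_e(S)\cap e$ equals $\{i\}$ or $\{j\}$ with probability $z(1-z)$ each and is empty otherwise, independently of $S\setminus e$. We get the same law by first replacing $S'\cap e$ with $\{i\}$, $\{j\}$ or $\emptyset$, with respective probabilities $1-z$, $1-z$ and $2z-1$, and then thinning.

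For the second claim, Jensen's inequality and the identity $\E|S\cap\Gamma|=z\,\E|S'\cap\Gamma|$ give
\[
\Pr(S\cap\Gamma=\emptyset)=\E\,(1-z)^{|S'\cap\Gamma|}\ge(1-z)^{\E|S\cap\Gamma|/z}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:sink}]
We define an auxiliary process in which $v$ absorbs every waiting worker she meets. Let $Q_0=U_0\setminus\{v\}$. To obtain $Q_t$ from $Q_{t-1}$, apply $a_e$ for every pair $e$ of period $t$ that does not contain $v$. In addition, if the scheduled partner of $v$ lies in $Q_{t-1}$, remove her; we call this a \emph{capture}. Let $J_v$ be the number of captures.

(a) Let $d_t=|Q_t\,\triangle\,(U_t\setminus\{v\})|$, so that $d_0=0$. On subsets of a pair $e$, the map $a_e$ sends $e$ to $\emptyset$ and fixes the other three subsets. It therefore never increases the size of a symmetric difference, and pairs not containing $v$ do not increase $d_t$. For the partner $w$ of $v$ in period $t$, there are three cases.
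\begin{itemize}
\item If $w\in Q_{t-1}\cap U_{t-1}$, there is a capture, the period is counted in $K_v$, and the contribution of $w$ to $d_t$ rises by at most one.
\item If $w\in Q_{t-1}\setminus U_{t-1}$, there is a capture, and the contribution of $w$ falls by one.
\item If $w\notin Q_{t-1}$, there is no capture, and the contribution of $w$ does not rise.
\end{itemize}
Since $d_T\ge0$, there are no more captures of the second kind than of the first. There are at most $K_v$ of the first kind, so $J_v\le2K_v$.

(b) If there is no capture, the case analysis gives $d_t=0$ for all $t$. The partner of $v$ in period $t$ is then never in $U_{t-1}$, so $v$ does not settle.

(c) Let $\Gamma$ be the set of workers who are ever scheduled with $v$. For $w\in\Gamma$, let $t_w$ be the first such period. Then $w\notin Q_t$ for all $t\ge t_w$. Modify the calendar by deleting all pairs that contain $v$ and, for each $w\in\Gamma$, all pairs that contain $w$ after period $t_w$. The modified calendar is again fixed.

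Run it from $Q_0$. By induction on $t$, its waiting set after period $t$ is the union of $Q_t$ and the workers captured so far. Since $Q_T\cap\Gamma=\emptyset$, its final waiting set $S$ satisfies $|S\cap\Gamma|=J_v$. Now apply both claims of Lemma~\ref{lma:thin}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
The set $U_0\setminus\{v\}$ is independent of $\theta_v$. It is the $\rho$-thinning of a set that contains each worker other than $v$ independently with probability $p/\rho$. By Lemma~\ref{lma:sink}(b,c) and Jensen's inequality,
\[
\E|U_T|\ge\sum_v p\,e^{-\kappa(\rho)\E J_v}\ge pN\exp\Big(-\frac{\kappa(\rho)}N\sum_v\E J_v\Big).
\]
Each waiting worker has at most one scheduled partner per period, so $\sum_vK_v\le\sum_{t=0}^{T-1}|U_t|$. Together with Lemma~\ref{lma:sink}(a), this proves the first claim.

For the second, independence gives $q\,\E J_v=\E[J_v;\theta_v=0]\le2\E[K_v;\theta_v=0]$. A 0 worker never settles, so $\sum_{v:\theta_v=0}K_v$ is the number of $0$--$1$ teams formed.
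\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pass}]
(a) The five phases last at most $2\max\{m,\ell\}$, $h$, $k\ell$, $h$ and $4k\ell$ periods. The total is at most $9h$, and
\begin{equation}\label{eq:h}
h\le\frac{|W|}{2s}+b+k\ell=\frac{|W|}{2s}+O(k).
\end{equation}

(b) By Lemma~\ref{lma:doubling}, the blocks together cost $O(|W|\ln(2m))$ while their own doubling calendars are running. Since $m\le1+N/s$, this is $O(|W|\ln(2+N/s))$. Afterwards each block holds at most one waiting worker, which adds $O(bh)$ per group.

Next consider the scouts of one group. Let $\xi$ and $\zeta$ be the numbers of waiting workers in $X$ and $Y$ after Phase 1. The scouts had never been scheduled, so $\xi$ and $\zeta$ are independent $\textup{Binomial}(k,\sigma)$ variables.
\begin{itemize}
\item Phase 1 costs $O(km)$, which is $O(bh)$ because $k\le b^2$ and $bm\le h$.
\item Phase 2 costs at most $(\xi+\zeta)h$, whose mean is $2\sigma kh$.
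\item Phases 3 and 5 cost $O(k^2)$.
\item In Phase 2, each of $X$ and $Y$ loses between $0$ and $b$ waiting workers. In Phase 3 they lose equal numbers, and at its end one of them has none. So at most $|\xi-\zeta|+b$ scouts wait during Phase 4. Since $\E|\xi-\zeta|\le\sqrt k$, this phase has expected cost $O(bh)$.
\end{itemize}
Over all groups these terms add up to $2\sigma ksh+O(bsh+sk^2)$. By \eqref{eq:h}, this is at most $\sigma k|W|+O(\sqrt k\,|W|+sk^2)$.

(c) If a scout is still waiting after being scheduled with every member of some set, then no member of that set is waiting. A success in Phase 3 exhibits such a scout for $A$ and another for $B$. A success in Phase 5 exhibits such a scout for $A\cup B$. Thus a cleared group has no waiting worker in $A\cup B$.

Suppose that a group is not cleared. Each of the $\xi+\zeta$ scouts who wait after Phase 1 then either settles with a member of $A\cup B$ or is still waiting after Phase 5. At most $2b$ do the former, and at most one does the latter. The probability that the group is not cleared is therefore at most
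\[
\Pr(\xi+\zeta\le2b+1)\le(2b+2)(2k)^{2b+1}(1-\sigma)^{2k-2b-1}\le x^{-1-2\varepsilon}e^{O(\sqrt k\ln k)}.
\]
Since $k=O(\ln x)$, this is at most $x^{-1-\varepsilon}$ for large $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explore}]
The shortfall in a period is at most half the number of 1 workers who are not in a successful team. These are of three kinds.

First, there are workers who are still waiting after the period. A waiting worker is unmarked, so she keeps all her appointments. She waits after period $t\le N-1$ only if her first $t$ partners are all 0. These workers contribute at most $N\sum_{t\ge1}pq^t=qN$ in expectation.

Second, there are settled workers who fail with an unmarked 0 worker. The latter becomes marked, so these also contribute at most $qN$ in expectation.

Third, at most one settled worker per period is left without a partner. There is no shortfall once everyone is marked. There is also none after period $N-1$, when either all 1 workers are settled or there is only one of them. In periods $2,\dots,t+1$, a given worker is scheduled with members of at least $t/2$ different first-period teams. She becomes marked if any of those teams succeeded, so she remains unmarked with probability at most $(1-p^2)^{t/2}$. By a union bound, the expected number of periods with a shortfall is $O(\ln N)$.

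Altogether the regret is at most $(2qN+O(\ln N))/(2N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:hardcore}]
Let $\delta=\min\{\lambda,1/(4\Delta)\}$ and $z=\lambda/(\lambda+\delta)$. Then $1/2\le z<1$ and $1/(1-z)=1+\lambda/\delta\le2+4\lambda\Delta$, which gives the bound on $\kappa(z)$.

Let $V$ be the vertex set. Write $I^+$ for the set $I$ together with its neighbors. For $W\subseteq V$, let $Z(W)=\sum_I(-\delta)^{|I|}$, where $I$ ranges over the independent subsets of $W$. We claim that
\[
Z(W)\ge(1-2\delta)\,Z(W\setminus\{v\})>0\qquad\text{for all }v\in W.
\]
We use induction on $|W|$, starting from $Z(\emptyset)=1$. Deleting the neighbors of $v$ one at a time gives
\[
Z(W\setminus\{v\})\ge(1-2\delta)^{\Delta}Z(W\setminus\{v\}^+)\ge\tfrac12Z(W\setminus\{v\}^+).
\]
The claim follows from the identity $Z(W)=Z(W\setminus\{v\})-\delta Z(W\setminus\{v\}^+)$.

If $S$ has the hard-core law, its generating polynomial $\E\prod_{v\in S}\alpha_v$ is proportional to $\sum_I\prod_{v\in I}\lambda\alpha_v$. Substitute $\beta_v=1-z+z\alpha_v$, so that $\lambda\alpha_v=(\lambda+\delta)\beta_v-\delta$. Expanding the products, we obtain
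\[
\sum_{I\text{ independent}}\;\prod_{v\in I}\lambda\alpha_v=\sum_{I\text{ independent}}(\lambda+\delta)^{|I|}\,Z(V\setminus I^+)\prod_{v\in I}\beta_v .
\]
The coefficients on the right are nonnegative. After normalization they sum to one, as we see by setting all $\alpha_v=\beta_v=1$. They thus define a random set $S'$ with $\E\prod_{v\in S}\alpha_v=\E\prod_{v\in S'}(1-z+z\alpha_v)$. This identity says that $S$ is the $z$-thinning of $S'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By conditioning on the external randomness, we may assume that the policy $\phi$ is deterministic. We may also assume that it runs exactly $r+1$ calendars, allowing length zero, and that the last is padded with empty matchings forever. Let $T_j$ be the smaller of $N$ and the time at which the $j$th calendar ends. Then $T_1$ is deterministic and $T_{r+1}=N$. Put
\[
C=\frac1N\sum_{t=0}^{N-1}\E|U_t|,\qquad u_j=\frac{\E|U_{T_j}|}{N},\qquad y_j=\frac{C}{u_j}.
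\]
We have $u_j>0$, since with positive probability there is exactly one 1 worker. Also $u_j\le p\le C$, so $y_j\ge1$. From $|U_t|\le2\lfloor|U_t|/2\rfloor+1$ we get
\begin{equation}\label{eq:CR}
C\le2\,\Reg_N(\phi)+2 .
\end{equation}
The sets $U_t$ decrease with $t$, so
\begin{equation}\label{eq:mono}
T_j\,|U_{T_j}|\le\sum_{t=0}^{N-1}|U_t| .
\end{equation}
Proposition~\ref{prop:first}, and \eqref{eq:mono} with $j=r+1$, give
\begin{equation}\label{eq:ends}
y_1\le\frac Cp\,e^{2\kappa(\rho)C},\qquad y_{r+1}\ge N .
\end{equation}

We now bound $y_{j+1}$ in terms of $y_j$. Let $\Delta=2y_j$ and $w=\E[\,|U_{T_j}|;\,T_j\le\Delta]/N$. By \eqref{eq:mono}, $u_j-w\le C/\Delta=u_j/2$, so $w\ge u_j/2$. Take $z$ from Lemma~\ref{lma:hardcore}.

Fix a history $H$ up to time $T_j$ with $T_j\le\Delta$. It determines the calendar for the periods $T_j+1,\dots,T_{j+1}$, and we define $K_v$ for this calendar. Let $v$ be a worker with $\Pr(H,\,v\in U_{T_j})>0$. By Lemma~\ref{lma:posterior}, conditional on $H$ and on $v\in U_{T_j}$, the set $U_{T_j}\setminus\{v\}$ has the hard-core law on a graph of maximum degree at most $\Delta$, namely the graph of that lemma with $v$ and its neighbors removed. It is therefore a $z$-thinning, and Lemma~\ref{lma:sink} yields
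\[
\Pr\big(v\in U_{T_{j+1}}\mid H,\,v\in U_{T_j}\big)\ge\exp\Big(-2\kappa(z)\,\E\big[K_v\mid H,\,v\in U_{T_j}\big]\Big).
\]
Sum over these pairs $(H,v)$ with weights $\Pr(H,\,v\in U_{T_j})/N$. The weights add up to $w$. The weighted sum of the conditional expectations is at most $\frac1N\E\sum_vK_v\le C$. By Jensen's inequality,
\[
u_{j+1}\ge w\,e^{-2\kappa(z)C/w}\ge\frac{u_j}2\,e^{-4\kappa(z)y_j}.
\]
With the bound on $\kappa(z)$, this becomes
\begin{equation}\label{eq:rec}
y_{j+1}\le2y_j\exp\big(8y_j\ln(2+8\lambda y_j)\big).
\end{equation}

By \eqref{eq:rec}, there is a constant $\gamma=\gamma(p,\varepsilon)$ with $(1+\varepsilon)\ln y_{j+1}\le\gamma y_j^{1+\varepsilon}$. Choose $a\ge1$ with $\ln a+\gamma\le a$, and put $Y_j=a\,y_j^{1+\varepsilon}$. Then $\ln Y_{j+1}\le Y_j$. Since $Y_{r+1}\ge N$, it follows that $L_r(N)\le Y_1$. By \eqref{eq:ends},
\[
L_{r+1}(N)\le\ln a+(1+\varepsilon)\big(\ln(C/p)+2\kappa(\rho)C\big)\le2(1+\varepsilon)^2\kappa(\rho)\,C+O(1).
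\]
Finally, \eqref{eq:CR} gives $\Reg_N(\phi)\ge(1+\varepsilon)^{-2}c(p)L_{r+1}(N)-O(1)$, with a constant independent of $N$ and $r$. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $x_*$ be a sufficiently large constant depending on $p$ and $\varepsilon$. If $N<x_*$, the doubling calendar has regret $O(1)$. If $N\ge x_*>L_r(N)$, replace $r$ by the largest $r'$ with $L_{r'}(N)\ge x_*$. Since $L_{r'+1}(N)<x_*$, the bound for $r'$ gives regret $O(1)$. We may therefore assume that $L_r(N)\ge x_*$.

\emph{Parameters.} For $1\le j\le r+1$, let $x_j=L_{r+1-j}(N)$ and $k_j=k(x_j)=\Theta(\ln x_j)$. Then $x_1\ge x_*$, $x_{j+1}=e^{x_j}\ge2x_j$ and $x_{r+1}=N$. Pass $0$ has accuracy $x_1$ and $s_0=\lceil N/k_1^3\rceil$ groups. For $1\le j\le r$, pass $j$ has accuracy $x_j$ and $s_j=\lceil N/(k_jx_j^{1+\varepsilon})\rceil$ groups. All quantities inside these ceilings are at least $1$. The corresponding sets of scouts therefore have sizes
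\[
|F_0|=O(N/k_1^2),\qquad |F_j|=O(Nx_j^{-1-\varepsilon})\quad(1\le j\le r).
\]
These add up to less than $N$ when $x_*$ is large. Choose the sets disjoint at the outset, and let $W_0$ consist of all other workers.

\emph{The first pass.} Run pass $0$ on $W_0$. By Proposition~\ref{prop:pass}, it lasts $O(k_1^3)$ periods. During this time the reserves $F_1,\dots,F_r$ cost $O(k_1^3Nx_1^{-1-\varepsilon})=O(N)$. The total expected cost is thus at most $\sigma k_1N+O(\sqrt{k_1}\,N)$. Its contribution to the regret is at most
\begin{equation}\label{eq:lead}
\frac{\sigma k_1}2+O(\sqrt{k_1})\le(1+2\varepsilon)(1+\varepsilon)\,c(p)\ln x_1+O(\sqrt{\ln x_1}).
\end{equation}
Here $\ln x_1=L_{r+1}(N)$. After rescaling $\varepsilon$, it suffices to show that the remaining periods contribute $O(1)$.

\emph{The case $r=0$.} Here $x_1=N$. Extend the same calendar by the doubling calendar on $F_0$, and then by the doubling calendar on all workers. During the former, the set $F_0$ costs $O(|F_0|\ln N)=O(N)$, and the set $W_0'$ has expected cost at most $2N\,\E|W_0'|\le2N^{1-\varepsilon}$. If $W_0'$ is empty, at most one worker waits afterwards, and there is no further regret. Otherwise, which has probability at most $N^{-\varepsilon}$, the final doubling calendar costs $O(N\ln N)$ and leaves at most one worker waiting. The contribution to the regret is $O(1)$.

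\emph{The case $r\ge1$.} Extend the first calendar by pass $1$ on $W_1=F_0$. At the first revision, set $W_2=W_0'\cup W_1'\cup F_1$. For $2\le j\le r$, the $j$th calendar is pass $j$ on $W_j$, after which we set $W_{j+1}=W_j'\cup F_j$. The $(r+1)$st calendar is the doubling calendar on $W_{r+1}$.

By Proposition~\ref{prop:pass}(c), all workers who wait after the $j$th calendar lie in $W_{j+1}\cup F_{j+1}\cup\dots\cup F_r$. So at most one worker waits at the end. The same part of the proposition gives
\begin{equation}\label{eq:W}
\E|W_{j+1}|=O(Nx_j^{-1-\varepsilon})\qquad(1\le j\le r).
\end{equation}

Consider pass $j\ge1$. Since $\ln(2+N/s_j)=O(k_j)$, the expected cost of $W_j\cup F_j$ is
\begin{equation}\label{eq:passj}
O\big(k_j\,\E|W_j|+s_jk_j^2\big).
\end{equation}
The later reserves contain $O(s_jk_j)$ workers and the pass lasts $O(|W_j|/s_j+k_j)$ periods, so their cost also satisfies \eqref{eq:passj}. For $j=1$ the same is true of $W_0'$, because $\E|W_0'|\le s_1k_1$ and the length of pass $1$ is deterministic. No other worker can be waiting.

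Now $s_jk_j^2=O(N/x_j)$ and $k_1|W_1|=O(N)$. For $j\ge2$ we have $k_j=O(x_{j-1})$, so \eqref{eq:W} gives $k_j\E|W_j|=O(Nx_{j-1}^{-\varepsilon})$. The last calendar has expected cost $O(\E|W_{r+1}|\ln N)=O(Nx_r^{-\varepsilon})$. The $x_j$ grow at least geometrically, so all these terms add up to $O(N)$, uniformly in $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is immediate from Propositions~\ref{prop:lower} and~\ref{prop:upper}. By the same propositions, $R_{r(N)}(N)$ is bounded exactly when $L_{r(N)+1}(N)$ is bounded, which gives (b).

For (c), take $\varepsilon=1/2$, and let $x_*$ be large in terms of $p$ and $\eta$. The implicit constants below do not depend on $x_*$. Let $r$ be the largest integer with $L_r(N)\ge x_*$, and define $x_j$, $s_j$ and $F_j$ for $j\ge1$ as in the previous proof. For large $N$ we have $1\le r\le\log^*N$ and $x_*\le x_1<e^{x_*}$.

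On the workers outside $F_1\cup\dots\cup F_r$, run $i=\lfloor\log_2x_1\rfloor$ epochs of Exponential Cliques, one calendar per epoch. We recall this policy and its analysis from \cite{jkkl}. An epoch starts with cliques of a common size $d$, which is initially $1$. The cliques are paired, and all pairs of workers across two paired cliques are scheduled in $d$ periods. If there is a success, both cliques are dropped; otherwise they merge. We set aside any unpaired clique, which affects fewer than $x_1$ workers in total.

By Lemma~\ref{lma:posterior}, at the start of an epoch each clique independently contains a 1 worker with probability $\pi_d=d\lambda/(1+d\lambda)$, in a uniform position. If exactly one of two paired cliques contains a 1 worker, their cost is $d$. Charge one unit to each member of the other clique; no 0 worker is charged in this way twice. If both contain a 1 worker, their expected cost is $d-1$, which is half the number of 0 workers dropped. Hence the paired cliques have expected total cost at most $\frac32qN$. The epochs last fewer than $x_1$ periods, so the reserves cost $O(Nx_1^{-1/2})$ and the workers set aside cost at most $x_1^2$.

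Let $W_1$ consist of the surviving cliques and the workers set aside. Two paired cliques merge with probability $1-\pi_d^2\le2/(d\lambda)$. For large $x_*$ it follows that
\[
\E|W_1|\le N(2/\lambda)^i\,2^{-i(i-1)/2}+x_1\le N/x_1+x_1 .
\]
Now run passes $1,\dots,r$, each as its own calendar and with $W_{j+1}=W_j'\cup F_j$. Finish with the doubling calendar on $W_{r+1}$. The bounds \eqref{eq:W} and \eqref{eq:passj} hold as before, and show that the expected cost of these calendars is $O(Nx_1^{-1/2}+k_1x_1)$.

Since $x_*\le x_1<e^{x_*}$, the regret is at most $\frac34q+O(x_*^{-1/2})+o(1)$ as $N\to\infty$. This is below $\frac34q+\eta$ when $x_*$ and then $N$ are large enough. The number of revisions is $i+r\le2x_*+\log^*N$.
\end{proof}

\end{document}
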